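# Inverse Linear Programming under Noise: The Sample Complexity of Forward Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inverse linear programming (LP) method is forward-stable if the objective it infers produces decisions close to the observed ones. We determine how many independent observations this requires when the constraint matrix is fixed and the right-hand side varies. For exact data, order $n$ observations are known to suffice for any LP with $n$ variables. Any positive level of bounded noise changes the answer. In the worst case over integer $m\times n$ matrices with $m\ge 8n$ and subdeterminants at most $\Delta$, predicting decisions to within a fixed multiple $\alpha>1$ of the noise level, with a small fixed failure probability, takes

$$\Theta\big(n\,\min\{\log(n\Delta),\ n\log(m/n)\}\big)$$

observations. This is $\Theta(n\log n)$ for transshipment and $\Theta(n^2\log(m/n))$ for unrestricted LPs. The lower bound applies to every predictor. The upper bound is attained by a quantile estimator that tolerates outliers and data shifts, but need not be efficiently computable. When $\Delta$ is sufficiently large, the same quantity governs the minimax risk under Gaussian noise, up to a logarithmic term. Finally, we locate the accuracy at which noise becomes costly. Without outliers, an error equal to the right-hand-side sensitivity of the forward problem needs only order $n$ observations and one convex program. An error 30 times smaller can require order $n^2$ observations, and can be as hard to achieve as learning DNF formulas.

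## 1. Introduction

Inverse optimization starts from decisions made by an optimizing agent and looks for an objective function that explains them. The inferred objective is useful mainly because it can be reused. When demands, capacities, or nutritional requirements change, solving the forward problem again should predict what the agent will do.

This task is often compared with regression (Aswani et al. 2018, Chan et al. 2019). Shahmoradi and Lee (2022) point out a difficulty with the comparison: a cost vector that fits noisy observations well may still have optimal solutions far from them. They define *forward stability* through the largest distance between an optimal solution and the data, and *inverse stability* through the data shift needed to invalidate all inferred cost vectors. Their quantile model improves both measures on the observed sample. Their transshipment experiment also suggests that it learns to predict decisions under random demands.

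How much data does such prediction require? The regression analogy suggests about $n$ observations for $n$ cost coefficients, and this is correct for exact data (Daniely and Shalev-Shwartz 2014, Fatemi et al. 2026). We show that it is incorrect under noise. One cost coefficient can store many bits that affect the decisions, and noise can conceal all but one of these bits in each observation. The number of such bits is controlled by the subdeterminants of the constraint matrix. In the worst case, the effective number of parameters is

$$d=d(n,m,\Delta)=n\,\min\{\log(n\Delta),\ n\log(2m/n)\}.\tag{1}$$

### 1.1. Relevant Literature

Classical inverse LP treats one exactly observed decision (Ahuja and Orlin 2001). For noisy decisions, Aswani et al. (2018) prove that least squares is risk consistent and that the resulting problem is NP-hard. Li et al. (2025) bound the decision error of a convex surrogate under regularity conditions. Ahmadi et al. (2026) give finite-sample guarantees for repeated observations of a single forward instance. To our knowledge, no earlier work gives matching bounds on the dimension dependence for noisy decisions from varying instances.

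For exact decisions, Fatemi et al. (2026) establish the tight rate $n/K$ from $K$ observations by scenario optimization. Daniely and Shalev-Shwartz (2014) obtain this rate up to a logarithm by sample compression. They also show that empirical risk minimization can lose a factor equal to the logarithm of the number of decisions. A similar factor appears in the predict-then-optimize bounds of El Balghiti et al. (2023). For an LP it can be of order $n\log(m/n)$. We show that under noise this factor is unavoidable for all predictors in general, but can be replaced by $\log(n\Delta)$ for integer matrices.

Our proofs adapt several known ideas. The upper bound combines the proximity argument of Cook et al. (1986) with a count of the faces of a Minkowski sum. Related counts appear in Chow (1961), Fleiner et al. (2000), and Elizalde and Woods (2007). One lower bound uses a deformed product of polygons (Amenta and Ziegler 1999) for bit extraction, a device from neural network theory (Bartlett et al. 1998). The other stores bits in permutations, in the spirit of Maass (1994).

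### 1.2. Contributions and Organization of the Paper

We make three contributions.

1. We prove that (1) gives the worst-case sample complexity of forward-stable prediction, to within any fixed multiple $\alpha>1$ of the noise level, for $m\ge8n$. The dependence on an outlier fraction of at most $1/4$ is also tight. So is the dependence on the excess failure probability $\varepsilon$, provided $1/\varepsilon$ is polynomial in $n$.

2. We show that the right-hand-side sensitivity of the forward problem is a threshold, sharp up to a factor of 30 in the worst case. At that accuracy the sample size is linear in $n$, and a convex program suffices if there are no outliers. Below it, both properties can fail, the second under the assumption that DNF formulas are hard to learn.

3. For Gaussian noise and feasible regions in the unit ball, we give a finite-sample rate for least squares with no margin condition. It is minimax optimal in the worst case, up to a logarithmic term, when $\Delta$ exceeds a fixed power of $n/\sigma$, where $\sigma$ is the noise level.

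Section 2 defines the problem. Section 3 determines its sample complexity, Section 4 studies the threshold, and Section 5 treats Gaussian noise. Section 6 concludes. All proofs are in the appendix.

We write $a'$ for the transpose of $a$, $\mathbf e$ for the all-ones vector, and $\|\cdot\|$ for the $\ell_\infty$ norm. Logarithms are to base 2.

## 2. Preliminaries

### 2.1. Forward Linear Program

The forward problem is

$$\mathbf{FO}(c,b):\qquad \min_x\ \{c'x \mid Ax\ge b\}.$$

The matrix $A\in\mathbb R^{m\times n}$ is known and fixed, has rows $a^1,\dots,a^m$, and has $n\ge2$ columns. We consider right-hand sides for which the feasible region $P(b)$ is nonempty and bounded. It need not be full-dimensional. The optimal set is denoted by $X^*(c,b)$.

If $A$ is an integer matrix, $\Delta\ge1$ bounds the absolute values of its subdeterminants. Otherwise we put $\Delta=\infty$. Transshipment problems have $\Delta=1$, with supplies, demands, and capacities contained in $b$.

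### 2.2. Forward Stability Out of Sample

An observation is a pair $(b,\hat x)$, where $\hat x$ need not be feasible. The forward stability measure of Shahmoradi and Lee (2022), applied to one observation, is

$$F(c;b,\hat x)=\max_{x\in X^*(c,b)}\|x-\hat x\|.$$

A distribution of observations is *$(\tau,\theta)$-consistent* if some $c^*$ satisfies $\Pr[F(c^*;b,\hat x)\le\tau]\ge\theta$. Thus $\tau$ is the noise level and $\eta=1-\theta$ bounds the fraction of outliers. Nothing else is assumed about the noise or the right-hand sides.

A *method* receives $K$ independent observations and the right-hand side $b$ of a new one, and outputs a prediction $\tilde x$. It may be randomized and need not infer a cost vector.

**Definition 1.** Fix $\theta$ and $\varepsilon\in(0,1)$. A method *achieves radius $R$* if $\Pr[\|\tilde x-\hat x\|\le R]\ge\theta-\varepsilon$ for every $(\tau,\theta)$-consistent distribution. The probability is over the sample, the new observation, and the method's randomness. For $\tau>0$, let $K_\alpha(A)$ be the least $K$ at which some method achieves radius $\alpha\tau$.

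Rescaling $b$ and $\hat x$ shows that $K_\alpha(A)$ is the same for every $\tau>0$.

### 2.3. Why Noise Increases the Need for Data

**Example 1.** Let two variables range over a small polygon with $k$ vertices, one of which is selected by a cost coefficient. Further constraints can make another variable equal to a large multiple of one binary digit of the selected vertex's index, with $b$ choosing the digit. An exact observation identifies the vertex and hence all $\log k$ digits. If the polygon is smaller than the noise, an observation need reveal only the digit that was requested. Accurate prediction still requires most of the digits.

Section 3.2 makes this example precise and repeats it across many coefficients. We first show that the subdeterminants limit how far it can be taken.

## 3. Models and Sample Complexity

### 3.1. A Quantile Model: The Upper Bound

The function $c\mapsto X^*(c,b)$ is discontinuous, so discretizing the cost vectors does not control the decisions. We discretize the decisions instead. The first step replaces the LP by an integer program on a fine lattice, with an error that is uniform in $c$.

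**Lemma 1.** *Let $A$ be integer, $h>0$, and $x^0\in\mathbb R^n$. The set*

$$S=\{y\in x^0+h\mathbb Z^n\mid Ay\ge b-hn\Delta\,\mathbf e\}$$

*is finite and nonempty. For every $c$, the Hausdorff distance between $X^*(c,b)$ and $\arg\min_{y\in S}c'y$ is at most $2n^2\Delta^2h$.*

Each of these integer programs may have exponentially many possible solutions. Programs with a common objective, however, cannot choose their solutions independently.

**Lemma 2.** *Let $U\ge1$, and let $S_1,\dots,S_K$ be nonempty subsets of $\mathbb Z^n\cap[-U,U]^n$. As $c$ ranges over $\mathbb R^n$, the tuple of sets $(\arg\min_{y\in S_k}c'y)_{k\le K}$ takes at most $2(4nKU)^n$ values.*

For a family of sets of observations, let $\Pi(K)$ be the largest number of membership patterns that it induces on $K$ observations. The two lemmas give the following bound.

**Proposition 1.** *For $\tau>0$ and $\gamma\in(0,1)$, there is a family $\{E_c\}_{c\in\mathbb R^n}$ with*

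$$\{F(c;\cdot)\le\tau\}\subseteq E_c\subseteq\{F(c;\cdot)\le(1+\gamma)\tau\},\qquad \log\Pi(K)=O\big(d+n\log(K/\gamma)\big).$$

The bound does not depend on the size of the feasible regions, on the magnitude of $c$, or on any gap between optimal and suboptimal vertices.

We now use the quantile approach of Shahmoradi and Lee (2022), with the forward stability measure itself as the error. Given a dataset of $K$ observations, define

$$\hat{\mathcal C}=\big\{c \ \big|\ F(c;b^k,\hat x^k)\le(1+\gamma)\tau\text{ for at least }(\theta-2\varepsilon)K\text{ indices }k\big\}.\tag{2}$$

A *permitted modification* of a sample replaces at most $\varepsilon K$ observations arbitrarily and moves each remaining $\hat x^k$ by at most $\gamma\tau$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\tau>0$ and $\gamma,\varepsilon,\delta\in(0,1)$. Draw*

$$K\ \ge\ C\Big(d+n\log\frac{2}{\gamma\varepsilon}+\log\frac1\delta\Big)\frac{\eta+\varepsilon}{\varepsilon^2}$$

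*independent observations from a $(\tau,\theta)$-consistent distribution. With probability at least $1-\delta$, for every permitted modification of the sample, the set (2) satisfies:*

*(i) $c^*\in\hat{\mathcal C}$;*

*(ii) every $c\in\hat{\mathcal C}$ has $\Pr[F(c;b,\hat x)\le(1+5\gamma)\tau]\ge\theta-4\varepsilon$ on a new observation.*

Part (i) gives inverse stability, since the solution sets of all the modified datasets share a cost vector. Part (ii) gives forward stability on new instances for every inferred cost vector.

### 3.2. Hiding Information in the Noise: The Lower Bound

**Definition 2.** The matrix $A$ *hides $D$ bits with gap $M$ at level $\tau$* if there are right-hand sides $b^1,\dots,b^D$ and points $x^{j,0},x^{j,1}$ with $\|x^{j,0}-x^{j,1}\|=M$ for which the following holds. For every $\omega\in\{0,1\}^D$, some cost vector $c^\omega$ satisfies $F(c^\omega;b^j,x^{j,\omega_j})\le\tau$ for all $j$.

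**Lemma 3.** *Suppose that $A$ hides $D\ge2$ bits with gap $M$ at level $\tau$, that $\theta\ge3/4$, and that $\varepsilon\le1/16$. Every method that achieves a radius below $M/2$ uses more than $(D-1)(\eta+\varepsilon)/(256\varepsilon^2)$ observations. This holds even for distributions whose right-hand sides lie in $\{b^1,\dots,b^D\}$.*

The first construction stores $r$ digits in base $k$ in each of many cost coefficients. All of these coefficients share one decoder.

**Proposition 2.** *Let $k\ge2$ be a power of two, let $r,M\ge1$ be integers, and let $n\ge2r+3$. There is an integer matrix with $n$ columns, at most $2kr+4n$ rows, and subdeterminants at most $2Mk^{28r}$ that hides $(n-2r-2)\,r\log k$ bits with gap $M$ at level $k^2$.*

This construction needs large subdeterminants. In a network, information can instead be stored in the order of the arc costs.

**Proposition 3.** *Let $M\ge1$ be an integer and $n\ge5\cdot2^{20}M$. There is a transshipment problem with $n$ arcs and at most $4n$ inequalities whose matrix hides $\Omega((n/M)\log(n/M))$ bits with gap $M$ at level 1.*

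### 3.3. The Sample Complexity

Together, the two constructions match Theorem 1 for every value of $\Delta$.

**Theorem 2.** *For every $\alpha>1$ there is a constant $C_\alpha$ with the following property. If $n\ge C_\alpha$, $m\ge8n$, $1\le\Delta\le\infty$, $\theta\ge3/4$, and $\varepsilon\le1/16$, then*

$$\frac{d}{C_\alpha}\cdot\frac{\eta+\varepsilon}{\varepsilon^2}\ \le\ \max_A K_\alpha(A)\ \le\ C_\alpha\Big(d+n\log\frac1\varepsilon\Big)\frac{\eta+\varepsilon}{\varepsilon^2}.$$

*The maximum is over integer $m\times n$ matrices with subdeterminants at most $\Delta$. For $\Delta=\infty$, real matrices may be included.*

Since $d\ge n\log n$, the bounds agree up to a constant whenever $1/\varepsilon$ is at most a fixed power of $n$.

**Corollary 1.** *Fix $\alpha>1$, $\theta\ge3/4$, and $\varepsilon\le1/16$. The worst-case value of $K_\alpha(A)$ is:*

*(i) $\Theta(n\log n)$ for transshipment problems with $n$ arcs;*

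*(ii) $\Theta(n^2\log(m/n))$ for LPs with $n$ variables and $m\ge8n$ constraints, for large $n$;*

*(iii) unbounded for LPs with five variables and arbitrarily many constraints.*

With exact observations, $O(n)$ observations suffice in all three cases. This also follows from Theorem 3 below.

## 4. Solution Approaches

The set (2) is nonconvex in general. We now ask which accuracy is available at no more cost than exact data would require.

### 4.1. A Convex Method

Restrict the right-hand sides to a set $\mathcal B$. Call $\tilde b$ a *$\tau$-perturbation* of $b$ if $|\tilde b_i-b_i|\le\tau\|a^i\|_1$ for all $i$. The *sensitivity* of the forward problem is

$$\rho=\sup\big\{\|x-\tilde x\|\ \big|\ b\in\mathcal B,\ \tilde b\text{ a $\tau$-perturbation of }b,\ c\in\mathbb R^n,\ x\in X^*(c,b),\ X^*(c,\tilde b)=\{\tilde x\}\big\}.$$

It measures how far an optimal decision can move when each constraint moves a distance of at most $\tau$. It is zero when $\tau=0$.

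For an observation, let $I=\{i\mid {a^i}'\hat x-b_i\le\tau\|a^i\|_1\}$ index the nearly active constraints, and put

$$\mathcal C(b,\hat x)=\Big\{\sum_{i\in I}\lambda_ia^i\ \Big|\ \lambda_i\ge1\text{ for all }i\in I\Big\}.$$

We take this set to be empty if the rows in $I$ do not span $\mathbb R^n$, or if $\hat x$ violates some constraint $i$ by more than $\tau\|a^i\|_1$. The next result applies the scenario argument of Calafiore and Campi (2005) to these sets.

**Theorem 3.** *Let $\tau\ge0$.*

*(i) If $\theta=1$, the point $\hat c$ of least Euclidean norm in $\bigcap_{k\le K}\mathcal C(b^k,\hat x^k)$ exists almost surely and satisfies $\Pr[F(\hat c;b,\hat x)>\rho]\le n/(K+1)$. It is found by one convex quadratic program.*

*(ii) For every $\theta$, some method, not necessarily efficient, achieves radius $\rho$ with $O\big(n\log(2/\varepsilon)\,(\eta+\varepsilon)/\varepsilon^2\big)$ observations.*

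Neither sample size depends on $m$ or $\Delta$.

### 4.2. Problem Complexity Below the Sensitivity

**Theorem 4.** *Let $M\ge1$ be any integer.*

*(i) For $n\ge16$, $\theta\ge3/4$, and $\varepsilon\le1/16$, there is an instance $(A,\mathcal B,\tau)$ with $n$ variables, at most $5n$ constraints, and $\rho\ge M\tau>0$, on which radius $\rho/30$ requires $\Omega(n^2(\eta+\varepsilon)/\varepsilon^2)$ observations.*

*(ii) There is a family of instances with $\rho\ge M\tau>0$ for which the following holds. A method achieving radius $\rho/30$ for $\theta=1$ in time polynomial in $n$ and $1/\varepsilon$ would learn DNF formulas in polynomial time under every input distribution.*

Learning DNF formulas is hard if random $k$-SAT formulas are hard to refute (Daniely and Shalev-Shwartz 2016), or if local pseudorandom generators with arbitrary polynomial stretch exist (Daniely and Vardi 2021). For $M\ge60$, the target radius is at least $2\tau$, so Theorem 1 achieves it with polynomially many observations. The obstacle in part (ii) is therefore computational.

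## 5. Gaussian Noise

The lower bounds above choose the noise adversarially. The same dimension appears with independent zero-mean noise.

Suppose that $P(b)$ lies in the Euclidean unit ball and that $\mathbf{FO}(c^*,b)$ has a unique solution $x^*(b)$, both almost surely. We observe $\hat x=x^*(b)+\xi$, where $\xi\sim N(0,\sigma^2I)$ is independent of $b$. The *risk* of a method is $\mathbb E\|\tilde x-x^*(b)\|_2^2$.

Call $c$ *generic* if it does not lie in the span of any $n-1$ rows of $A$. Such a vector has a unique optimal solution $x(c,b)$ for every $b$. The least squares method chooses a generic $\hat c$ that minimizes $\sum_k\|\hat x^k-x(c,b^k)\|_2^2$ and predicts $x(\hat c,b)$.

**Theorem 5.** *Let $0<\sigma\le1$ and $K\ge2$.*

*(i) For every $A$, least squares has risk $O((d+n\log K)/K)$.*

*(ii) If $n\ge16$, $m\ge8n$, and $\Delta\ge(2n/\sigma)^{15}$, there is an integer $m\times n$ matrix with subdeterminants at most $\Delta$ for which every method has worst-case risk $\Omega(\min\{1,d/K\})$.*

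At $\sigma=0$, Theorem 3 gives risk at most $4n/(K+1)$ for every matrix. Over unrestricted matrices, the worst-case risk thus jumps to order at least $\min\{1,n^2\log(m/n)/K\}$ as soon as $\sigma$ is positive.

## 6. Conclusion

We determined the worst-case amount of data needed for forward-stable inverse LP under bounded noise. Noise costs a factor of order $\log n$ for transshipment, and a factor that grows with $\log\Delta$ for general integer matrices until it reaches $n\log(m/n)$. Accepting an error equal to the sensitivity of the forward problem removes this factor.

The lower bounds concern the worst matrix with given $n$, $m$, and $\Delta$, and a particular matrix may be much easier. A characterization for each matrix remains open. We also do not know whether a real condition number can replace $\Delta$ in Theorem 1, or whether the term $n\log(1/\varepsilon)$ in Theorem 2 is necessary.

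## Appendix. Proofs

**Proof of Lemma 1.** Put $H=hn\Delta$. Rounding a point of $P(b)$ to the lattice changes row $i$ by at most $h\|a^i\|_1\le H$, so $S$ is nonempty. It is finite because $P(b)$ has no recession direction.

Fix any $x\in X^*(c,b)$ and any minimizer $y$ over $S$. Call row $i$ *increasing* if ${a^i}'(y-x)\ge0$, and *decreasing* otherwise. Consider the cone of vectors $g$ with ${a^i}'g\ge0$ on increasing rows and ${a^i}'g\le0$ on decreasing rows. It is pointed because $A$ has rank $n$. By Cramer's rule, it is generated by integer vectors of norm at most $\Delta$. Carathéodory's theorem gives

$$y-x=\sum_{j=1}^n\lambda_jg^j,\qquad\lambda_j\ge0,$$

for such generators $g^j$. Let $\mu_j$ be the largest multiple of $h$ not exceeding $\max\{\lambda_j-H,0\}$, and put $w=\sum_j\mu_jg^j$.

In every row, the value at $y-w$ lies between the values at $x$ and $y$. Hence $y-w\in S$.

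The point $x+w$ satisfies every row with ${a^i}'w\ge0$. If ${a^i}'w<0$, the row is decreasing, and some $j$ has $\mu_j>0$ and ${a^i}'g^j\le-1$. For this $j$ we have $\lambda_j-\mu_j\ge H$. Therefore

$${a^i}'(x+w)={a^i}'y-\sum_j(\lambda_j-\mu_j)\,{a^i}'g^j\ \ge\ {a^i}'y+H\ \ge\ b_i .$$

Thus $x+w\in P(b)$. Optimality of $x$ and $y$ gives $c'w\ge0$ and $c'w\le0$, so $x+w$ and $y-w$ are optimal for their respective problems. Finally,

$$\|y-(x+w)\|=\|(y-w)-x\|\le n(H+h)\Delta\le2n^2\Delta^2h.\qquad\square$$

**Proof of Lemma 2.** Let $Q=\sum_k\operatorname{conv}(S_k)$, and let $Q_c$ be the face of $Q$ on which $c$ is minimized. A point $y\in S_k$ minimizes $c$ over $S_k$ if and only if $y+\sum_{l\ne k}y^l\in Q_c$ for some $y^l\in S_l$. The face $Q_c$ therefore determines the whole tuple, and it suffices to count faces.

Let $p=\dim Q$. Project onto $p$ coordinates that are injective on the affine hull of $Q$. The image is a full-dimensional lattice polytope of volume at most $(2KU)^p$. Triangulate it using its vertices. Each simplex has volume at least $1/p!$, so there are at most $p!\,(2KU)^p$ simplices. Every face of the polytope has the same affine hull as a face of one of these simplices. The number of faces is thus at most $2^{p+1}p!\,(2KU)^p\le2(4nKU)^n$. $\square$

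**Proof of Proposition 1.** We construct two families and use the one with the smaller bound.

The first is $E_c=\{F(c;\cdot)\le\tau\}$, for which the count is standard. Every edge of every $P(b)$ is parallel to the null vector $g$ of some $n-1$ independent rows. There are $N\le\binom m{n-1}$ such directions. A vertex is optimal exactly when no incident edge improves the objective. The signs of the $N$ products $c'g$ thus determine $X^*(c,b)$ for all $b$. Since $N$ linear forms on $\mathbb R^n$ have at most $(2N+1)^n$ sign patterns, $\log\Pi(K)=O(n^2\log(2m/n))$.

For the second family, let $A$ be integer. Given $(b,\hat x)$, put

$$P'=P(b)\cap\{x\mid\|x-\hat x\|\le2\tau\}.$$

If $P'$ is empty, then $F>2\tau$, and we exclude the observation from every $E_c$. Otherwise let $F'$ be the forward stability measure computed over $P'$.

We claim that $F'=\min\{F,2\tau\}$. If $F\le2\tau$, the two optimal sets coincide. If $F'<2\tau$, the optimal set over $P'$ lies in the interior of the box. By convexity its points are optimal over $P(b)$, and no optimal point of $P(b)$ lies outside the box. Hence $F=F'$ in this case too. In the remaining case $F>2\tau=F'$, which proves the claim.

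Adding the box constraints does not increase $\Delta$. Apply Lemma 1 to $P'$ with $x^0=\hat x$ and $h=\gamma\tau/(4n^2\Delta^2)$. Let $G$ be the largest distance from $\hat x$ to a minimizer of $c$ over the lattice set. Then $|G-F'|\le\gamma\tau/2$. Include the observation in $E_c$ exactly when $G\le(1+\gamma/2)\tau$. Since $(1+\gamma)\tau<2\tau$, both required inclusions hold.

Each point of the lattice set has the form $\hat x+hz$, with $z$ integer and $\|z\|\le2\tau/h+n\Delta\le9n^2\Delta^2/\gamma$. Membership in $E_c$ depends only on the set of minimizing $z$. Lemma 2 gives $\Pi(K)\le2(36n^3\Delta^2K/\gamma)^n$. $\square$

**Proof of Theorem 1.** By Bernstein's inequality, with probability at least $1-\delta/2$, at most $(\eta+\varepsilon)K$ original observations have $F(c^*;\cdot)>\tau$. Since $F$ is 1-Lipschitz in $\hat x$, this proves (i).

Apply Proposition 1 with $(1+2\gamma)\tau$ in place of $\tau$. Let $p_c$ be the probability that an observation lies outside $E_c$, and let $\hat p_c$ be the corresponding frequency in the original sample. The relative Vapnik–Chervonenkis inequality (Anthony and Shawe-Taylor 1993) states that

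$$\Pr\big[\exists c:\ p_c-\hat p_c>t\sqrt{p_c}\,\big]\le4\,\Pi(2K)\,e^{-Kt^2/4}.$$

Take $t=\varepsilon/\sqrt{\eta+4\varepsilon}$. For $C$ large enough, the right side is at most $\delta/2$. Here the term $n\log K$ is absorbed using $d\ge n\log n$ and the fact that $K\ge a\log K$ once $K$ exceeds a constant multiple of $a\log(2a)$.

If $c\in\hat{\mathcal C}$ for some permitted modification, then $F(c;\cdot)\le(1+2\gamma)\tau$ on at least $(\theta-3\varepsilon)K$ original observations. Hence $\hat p_c\le\eta+3\varepsilon$. The ratio $(p-\eta-3\varepsilon)/\sqrt p$ is increasing in $p$ and equals $t$ at $p=\eta+4\varepsilon$. Outside the exceptional event, we thus have $p_c\le\eta+4\varepsilon$. Part (ii) follows from $(1+\gamma)(1+2\gamma)\le1+5\gamma$. $\square$

**Proof of Lemma 3.** We use Assouad's method. Put $p=2\eta+8\varepsilon\le1$ and $s=8\varepsilon/p\le1$. Choose $\omega$ uniformly with $\omega_D=0$, and generate observations as follows.

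- With probability $1-p$, report $(b^D,x^{D,0})$.
- Otherwise choose $j<D$ uniformly. Report $(b^j,x^{j,\omega_j})$ with probability $(1+s)/2$, and $(b^j,x^{j,1-\omega_j})$ with probability $(1-s)/2$.

The distribution is $(\tau,\theta)$-consistent because $p(1-s)/2=\eta$.

A prediction can be at distance less than $M/2$ from at most one of $x^{j,0}$ and $x^{j,1}$. It therefore defines a guess for $\omega_j$. If $q$ is the average probability of a wrong guess over $j<D$, the method fails with probability at least $\eta+psq=\eta+8\varepsilon q$.

Consider two values of $\omega$ that differ only in bit $j$. The Hellinger affinity of their one-observation laws is

$$1-\frac{p}{D-1}\Big(1-\sqrt{1-s^2}\Big)\ge1-\frac{ps^2}{D-1}.$$

The squared total variation distance between their $K$-sample laws is then at most $2Kps^2/(D-1)$. If $K\le(D-1)(\eta+\varepsilon)/(256\varepsilon^2)$, this is at most $1/4$. Hence $q\ge1/4$, and the failure probability is at least $\eta+2\varepsilon$ for some $\omega$. $\square$

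**Proof of Proposition 2.** Put $N=n-2r-2$. The variables are $v_1,w_1,\dots,v_r,w_r$, then $u$ and $y$, and finally $z_1,\dots,z_N$. Set $w_{r+1}=0$.

*Step 1: the decoder.* For $1\le\ell\le r$ and $0\le j\le k$, define

$$s_{\ell,j}=v_\ell-jw_\ell+\frac{j(j-1)}2+(j\bmod2)\,\frac{w_{\ell+1}}{8k}.$$

Impose $8k\,s_{\ell,j}\ge0$, $-1\le w_\ell\le k$, and $-1\le v_\ell\le k^2$.

Fix digits $i_1,\dots,i_r\in\{0,\dots,k-1\}$. We claim that the equations

$$s_{\ell,i_\ell}=s_{\ell,i_\ell+1}=0\qquad(1\le\ell\le r)\tag{3}$$

have a unique solution, that it is feasible, and that every other $s_{\ell,j}$ is at least $3/4$ there.

Proceed downward from $\ell=r$. Write $i=i_\ell$ and $\zeta=w_{\ell+1}/(8k)$, so that $|\zeta|\le1/8$ by induction. The two equations give $w_\ell=i+(-1)^i\zeta$ and determine $v_\ell$, with $|v_\ell-i(i+1)/2|\le(i+1)/8$. The variable bounds therefore hold. Let $L$ be the affine function that agrees with $j\bmod2$ at $i$ and $i+1$. Then

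$$s_{\ell,j}=\tfrac12(j-i)(j-i-1)+\zeta\,\big((j\bmod2)-L(j)\big).$$

If $j$ is at distance $e\ge1$ from $\{i,i+1\}$, this is at least $e(e+1)/2-(e+1)/8\ge3/4$. The claim follows.

*Step 2: one coefficient selects all the digits.* Let $T$ be the piecewise linear interpolation of $j\mapsto j\bmod2$. It maps every interval $(i,i+1)$ onto $(0,1)$. Working backward, choose $t_\ell\in(i_\ell,i_\ell+1)$ with $t_{\ell+1}=kT(t_\ell)$. Put $\pi_\ell=(8k^2)^{1-\ell}$. Up to additive constants,

$$\begin{aligned}
\sum_\ell\pi_\ell\big[(i_\ell+1-t_\ell)s_{\ell,i_\ell}+(t_\ell-i_\ell)s_{\ell,i_\ell+1}\big]
&=\sum_\ell\pi_\ell\Big[v_\ell-t_\ell w_\ell+\frac{T(t_\ell)}{8k}w_{\ell+1}\Big]\\
&=\sum_\ell\pi_\ell v_\ell-t_1w_1 .
\end{aligned}$$

All weights on the left are positive. The last expression is therefore uniquely minimized at the solution of (3). Only its coefficient $t_1$ depends on the digits.

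*Step 3: reading one bit.* Impose $0\le u\le1$, $y=Mu$, and

$$u+8k\,(s_{\ell,i}+s_{\ell,i+1})\ge g_{\ell,i}\qquad(1\le\ell\le r,\ 0\le i<k),$$

where $g_{\ell,i}\in\{0,1\}$ is part of the right-hand side. These constraints do not restrict $(v,w)$, because $u=1$ satisfies them. At the solution of (3), Step 1 shows that the least feasible $u$ is $\max_\ell g_{\ell,i_\ell}$. To read a given bit of $i_\ell$, set $g_{\ell,i}$ equal to that bit of $i$, and set the entries for the other levels to zero.

*Step 4: choosing the coefficient.* Add upper and lower bounds on each $z_p$ and on each $z_p-w_1$. Their right-hand sides can force $z_p=w_1\in[-1,k]$ for one chosen $p$ and $z_{p'}=0$ for all others, without restricting $w_1$.

Split $\omega\in\{0,1\}^{Nr\log k}$ into $N$ strings of $r$ digits. Let $t^{(p)}$ be the value of $t_1$ for string $p$, and use the objective

$$\sum_\ell\pi_\ell v_\ell-\sum_pt^{(p)}z_p+\beta u.$$

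There is one right-hand side for each bit of $\omega$. For sufficiently small $\beta>0$, each of them has a unique optimum, at which $y$ is $M$ times the requested bit. All other variables lie in $[-k^2,k^2]$ throughout the feasible region. Definition 2 thus holds with $x^{j,0}=0$ and with $x^{j,1}$ equal to $M$ in coordinate $y$ and zero elsewhere.

*Step 5: size and subdeterminants.* The matrix is integer and has $(2k+5)r+4+4N\le2kr+4n$ rows.

Consider a nonsingular square submatrix. The rows involving $z_p$ are $\pm z_p$ and $\pm(z_p-w_1)$, and at most one of each pair occurs. If column $z_p$ occurs, pivot on one of its nonzero entries and delete that row and column. This preserves the absolute determinant and turns the other row, if present, into $\pm w_1$.

After all these pivots, the order is at most $2r+2$. At most one row comes from $y=Mu$, and its $\ell_1$ norm is at most $2M$. Every other row has $\ell_1$ norm at most $16k^2+8k+2\le k^7$. Hadamard's inequality bounds the determinant by $2Mk^{7(2r+2)}\le2Mk^{28r}$. $\square$

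**Proof of Proposition 3.** Let $q\ge32$ be the largest power of two with $5Mq^4\le n$, and put $r=q^2$.

A *block* has a source $s$, a sink $s'$, and middle nodes $1,\dots,r$. Each middle node has a fixed label of $\log q$ bits, and each label is used $q$ times. For each $p\in\{1,\dots,r\}$ and each middle node $t$, the block has two arcs of *type $p$*, namely $s\to t$ and $t\to s'$. Both have cost $\pi_p(t)$, where $\pi_p$ is a permutation of $\{1,\dots,r\}$. Each middle node also has zero-cost arcs to two nodes $o_0$ and $o_1$.

Take $M$ identical blocks that share $o_0$ and $o_1$, and add zero-cost arcs from $o_0$ and $o_1$ to a node $o$. There are $M(2r^2+2r)+2\le n$ arcs. Add arcs of capacity zero to reach $n$. Capacity and conservation constraints take at most $4n$ inequalities.

A query consists of a type $p$, a rank $v\in\{1,\dots,r\}$, and a bit position. Its right-hand side is as follows.

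- Each $s$ supplies $v$, each $s'$ demands $v-1$, and $o$ demands $M$.
- Arcs of type $p$ have capacity 1, and arcs of the other types have capacity 0.
- The arc $t\to o_a$ has capacity 1 if the requested bit of the label of $t$ is $a$, and capacity 0 otherwise.
- The two arcs entering $o$ have capacity $M$.

The cost of the flow leaving $s$ is uniquely minimized by saturating the arcs of ranks $1,\dots,v$. The cost of the flow entering $s'$ is uniquely minimized by saturating those of ranks $1,\dots,v-1$. These choices are compatible, so the optimum is unique. In each block, the remaining unit leaves through node $\pi_p^{-1}(v)$.

Hence the arc $o_a\to o$ carries $M$ units, where $a$ is the requested bit of that node's label, and the other arc entering $o$ is empty. Every remaining arc carries at most 1. Report the two arcs entering $o$ exactly and all other arcs as zero. This gives gap $M$ at level 1.

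It remains to count the queries whose answers can be set independently. For fixed $p$, the labels listed by rank can form any word in which each label occurs $q$ times. There are at most $(r+1)^q$ frequency profiles, and this one has the most words. The number of available words is thus at least

$$q^r/(r+1)^q\ \ge\ q^{r-3q}\ \ge\ 2^{0.9D_0},\qquad D_0=r\log q.$$

By the lemma of Sauer (1972), a subset of $\{0,1\}^{D_0}$ that shatters no set of at least $D_0/4$ coordinates has at most $\sum_{i\le D_0/4}\binom{D_0}i\le2^{0.82D_0}$ elements. So at least $D_0/4$ queries of each type can be answered arbitrarily. The permutations can be chosen separately for each type. This gives $D\ge(q^4\log q)/4$ bits, and $q^4>n/(80M)$. $\square$

**Proof of Theorem 2 and Corollary 1.** For the upper bound, apply Theorem 1 with $\gamma=\min\{(\alpha-1)/5,1/2\}$ and with both $\varepsilon$ and $\delta$ replaced by $\varepsilon/5$. Predict any optimal solution for any $c\in\hat{\mathcal C}$, and predict arbitrarily if that set is empty.

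For the lower bound, by Lemma 3 it suffices to hide $\Omega_\alpha(d)$ bits with a gap exceeding $2\alpha\tau$. Rows can be repeated to reach exactly $m$. Proposition 3 with $M=\lceil3\alpha\rceil$ hides $\Omega_\alpha(n\log n)$ bits. This is enough if $\Delta<\max\{2^{60},64\alpha^2\}$.

Otherwise, let $k$ be the largest power of two not exceeding $\min\{m/n,\Delta^{1/60}\}$, and put

$$r=\min\Big\{\lfloor n/4\rfloor,\ \Big\lfloor\frac{\log\Delta}{60\log k}\Big\rfloor\Big\}.\tag{4}$$

Then $k\ge2$, $r\ge1$, $2kr+4n\le m$, and $k^r\le\Delta^{1/60}$. Considering each term of the minimum in (4) shows that

$$r\log k=\Omega\big(\min\{\log\Delta,\ n\log(m/n)\}\big).$$

Apply Proposition 2 with $M=\lceil3\alpha\rceil k^2$. The subdeterminants are at most $8\alpha k^{30r}\le8\alpha\sqrt\Delta\le\Delta$, and at least $(n/4)\,r\log k$ bits are hidden. Since

$$d\le n\log n+n\min\{\log\Delta,\ n\log(2m/n)\},$$

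one of the two constructions hides $\Omega_\alpha(d)$ bits.

Part (i) of the corollary follows from the upper bound with $\Delta=1$, which holds for every $m$, together with Proposition 3 and Lemma 3. Part (ii) is the case $\Delta=\infty$. For part (iii), take $n=5$, $r=1$, and $M=\lceil3\alpha\rceil k^2$ in Proposition 2, and let $k$ grow. $\square$

**Proof of Theorem 3.** We first establish two properties of $\mathcal C(b,\hat x)$.

*Every $c\in\mathcal C(b,\hat x)$ has $F(c;b,\hat x)\le\rho$.* Put $\tilde b_i={a^i}'\hat x$ for $i\in I$ and $\tilde b_i=b_i$ otherwise. This is a $\tau$-perturbation of $b$. The point $\hat x$ is feasible for it, and $c$ is a strictly positive combination of active rows that span $\mathbb R^n$. Hence $X^*(c,\tilde b)=\{\hat x\}$, and the definition of $\rho$ applies.

*If $F(c^*;b,\hat x)\le\tau$, then all large multiples of $c^*$ lie in $\mathcal C(b,\hat x)$.* In this case $\hat x$ is within $\tau$ of a feasible point, and $I$ contains every constraint that is active at some point of $X^*(c^*,b)$. For $c$ near $c^*$ we have $X^*(c,b)\subseteq X^*(c^*,b)$. By duality, every such $c$ lies in the cone generated by the rows in $I$. Thus these rows span $\mathbb R^n$ and $c^*$ is interior to their cone. It is therefore a strictly positive combination of them.

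(i) Draw $K+1$ observations. By the second property, their sets have a common point almost surely. Let $\bar c$ be the common point of least norm. Apply Helly's theorem to these sets together with the open ball $\{c\mid\|c\|_2<\|\bar c\|_2\}$. It shows that some subfamily of at most $n$ sets already has $\bar c$ as its common point of least norm. Omitting a set outside this subfamily leaves the solution unchanged, so the solution still belongs to the omitted set. By exchangeability, $\hat c$ misses the new observation's set with probability at most $n/(K+1)$. The first property completes the proof.

(ii) Use two samples, each of size $K'\ge n$. From the first, form the least-norm points of all nonempty intersections of at most $n$ sets, including the intersection $\mathbb R^n$ of no sets. The logarithm of the number of these candidates is at most $\Lambda=O(n\log(2K'/n))$.

Apply the argument of (i) after replacing the set of every outlier by $\mathbb R^n$. It shows that the smallest probability $p_0$ with which a candidate misses a new set satisfies $\mathbb Ep_0\le\eta+n/K'$. Choose the candidate with the fewest misses on the second sample. By Bernstein's inequality and a union bound, its expected miss probability given the first sample is at most

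$$p_0+O\big(\sqrt{p_0\Lambda/K'}+\Lambda/K'\big).$$

By Jensen's inequality, the stated sample size makes the overall expectation at most $\eta+\varepsilon$. $\square$

**Proof of Theorem 4.** (i) Use Proposition 2 with $k=2$ and $r=\lfloor n/4\rfloor$, and let $\mathcal B$ consist of its right-hand sides. Then $\tau=4$, there are at most $5n$ rows, and $\Omega(n^2)$ bits are hidden.

After a $\tau$-perturbation, every feasible point has $u\in[-4,5]$ and $|y-Mu|\le4(M+1)$, and its other coordinates lie in $[-8,8]$. Before the perturbation, $y\in[0,M]$ and the other coordinates lie in $[-4,4]$. Hence $\rho\le13M$. Shifting only the equation $y=Mu$ shows that $\rho\ge(M+1)\tau$. Since $\rho/30<M/2$, Lemma 3 applies.

(ii) Consider DNF formulas with $T$ terms over $p$ Boolean variables. Introduce variables $e_{j,l},t_j,u\in[0,1]$, for each term $j$ and each of the $2p$ literals $l$, and a variable $y$. Impose

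$$t_j\le e_{j,l}+\lambda_l,\qquad u\ge t_j,\qquad y=Mu,$$

where the right-hand side $\lambda_l$ is the truth value of literal $l$ on the input. The matrix does not depend on the formula, and $n=2pT+T+2$.

Given a formula, choose costs on three sufficiently separated scales. The largest scale drives $e_{j,l}$ to 0 if term $j$ contains literal $l$, and to 1 otherwise. The next maximizes $\sum_jt_j$, and the smallest minimizes $u$. At the unique optimum, $t_j$ is the value of term $j$ and $u$ is the value of the formula.

Take $\tau=1$. Report $y$ exactly and all other variables as zero. This observation can be computed from a labeled example alone, and the resulting distribution is $(1,1)$-consistent. The argument of (i) gives $M+1\le\rho\le4M$. A prediction within $\rho/30$ therefore determines the label of the new example. $\square$

**Proof of Theorem 5.** (i) There are finitely many edge directions. A small generic perturbation of $c^*$ thus has the same solution wherever $c^*$ has a unique one, and we may assume that $c^*$ is generic.

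Fix at most $2K$ right-hand sides and put $\delta=1/(nK)$. We partition the generic costs into classes such that, within a class, the decisions at each of these right-hand sides differ by at most $\delta$ in Euclidean norm. One such partition uses the sign patterns in the proof of Proposition 1. For integer $A$, another uses the tuples of lattice minimizers from Lemma 1, with $x^0=0$ and $h=\delta/(4n^{5/2}\Delta^2)$. Lemma 1 with $c=0$ places the lattice sets in $[-2,2]^n$, so Lemma 2 applies with $U=2/h$. The smaller partition has at most $e^\Lambda$ classes, where $1\le\Lambda=O(d+n\log K)$.

Condition on the sample's right-hand sides. Let $v\in\mathbb R^{nK}$ stack the errors $x(\hat c,b^k)-x^*(b^k)$, and let $\xi$ stack the noise. Least squares gives $\|v\|_2^2\le2\xi'v$. Let $Z$ be the maximum of $|\xi'v^0|/\|v^0\|_2$ over the nonzero error vectors $v^0$ of fixed class representatives, with $Z=0$ if there are none. Then $\mathbb EZ^2=O(\Lambda)$ and $Z\le\|\xi\|_2$. Comparing $v$ with its representative gives

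$$\|v\|_2^2\le2Z\|v\|_2+4\delta\sqrt K\,\|\xi\|_2 .$$

Since $\mathbb E\|\xi\|_2\le\sqrt{nK}$, we obtain $\mathbb E\|v\|_2^2=O(\Lambda)$.

To pass to a new right-hand side, put $f_c(b)=\|x(c,b)-x^*(b)\|_2^2\in[0,4]$. Let $\bar b^1,\dots,\bar b^K$ be an independent sample and $s_1,\dots,s_K$ independent uniform signs. Write $f_k=f_c(b^k)$ and $\bar f_k=f_c(\bar b^k)$. Symmetrization gives

$$\mathbb E\sup_c\Big[K\,\mathbb E_bf_c(b)-3\sum_kf_k\Big]\le\mathbb E\sup_c\sum_k\big[2s_k(\bar f_k-f_k)-(\bar f_k+f_k)\big].$$

Fix both samples and $c$, and let $W$ be the sum on the right. Since $(\bar f_k-f_k)^2\le4(\bar f_k+f_k)$, we have $\mathbb E_se^{W/8}\le1$. The expected maximum over the class representatives is therefore at most $8\Lambda$. Replacing $c$ by its representative changes $W$ by at most $16K\delta\le16$. The risk is thus at most $(3\,\mathbb E\|v\|_2^2+8\Lambda+16)/K=O(\Lambda/K)$.

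(ii) The hypotheses give $\Delta\ge2^{60}$. Choose $k$ and $r$ as in (4). Proposition 2 then hides $D=\Omega(d)$ bits, and $D\le nk^r$. Take $M=\lceil10k^2\sqrt{nD}/\sigma\rceil$. The subdeterminants are at most $22(n/\sigma)k^{31r}\le22(n/\sigma)\Delta^{31/60}\le\Delta$.

Divide all right-hand sides by $2M$. Now $y\in[0,1/2]$, and the other coordinates together have Euclidean norm at most $\sigma/(20\sqrt D)$. In particular, the feasible regions lie in the unit ball.

Give each $b^j$ probability $p=\min\{1/D,1/(4K)\}$. Put the remaining probability on a right-hand side whose variable bounds leave a single feasible point. Choose $\omega$ uniformly.

Consider two values of $\omega$ that differ only in bit $j$. The sample contains $b^j$ with probability at most $1/4$. At every other $b^i$, the two optimal decisions differ by at most $\sigma/(10\sqrt D)$ in Euclidean norm. The expected number of such observations is at most $D/4$. Gaussian laws with covariance $\sigma^2I$ and means at distance $t$ have total variation distance at most $t/(2\sigma)$. By Jensen's inequality, the two sample laws are therefore at total variation distance at most $1/4+1/40<1/2$.

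Every method thus guesses each $\omega_j$ incorrectly with probability at least $1/4$. Take the guess obtained by rounding the predicted $y$ to $0$ or $1/2$. A wrong guess means a squared error of at least $1/16$. The average risk is at least $pD/64=\Omega(\min\{1,d/K\})$. $\square$
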